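# The Exact Regularization Threshold of Alignment-Agnostic Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment-agnostic canonical correlation analysis (AA CCA), due to Sahbi, learns from mispaired views by adding a context regularizer of weight $\beta$ to a correlation term. It is solved by repeating an eigendecomposition. The existing convergence guarantee requires $\beta$ to lie below a bound that can decay quadratically with the dimension, and it does not show that the limit is optimal.

In this paper, we determine the exact threshold. Let $\sigma$ be the smallest canonical value of the unregularized problem. For the eight-neighbor context used in satellite imagery, $\beta<\sigma/24$ guarantees a unique solution, which is globally optimal and is reached linearly from every start, in every dimension. The constant 24 is optimal: just beyond it there can be exponentially many solutions, and maximization is NP-hard. We also obtain the exact threshold $\sigma/16$ for four neighbors and a dimension-free bound for arbitrary contexts.

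## 1 Introduction

Canonical correlation analysis (CCA) [1] needs correctly paired samples, which are hard to obtain from imperfectly registered images. AA CCA [2] replaces the pairing by an affinity matrix and rewards correlations that agree with those of neighboring samples. The main theorem of [2], its Proposition 2, asserts uniqueness and linear convergence when the weight $\beta$ of this reward is small. Its bound involves entrywise $L_1$-norms and the eigenvalues of the problem being solved.

The algorithm is a self-consistent field iteration. For such iterations, Cai, Zhang, Bai and Li [3] prove uniqueness and global convergence when a spectral gap dominates a Lipschitz constant, and Bai, Li and Lu [4] determine local rates. Iterations based on the polar factor are studied in [5], [6], [7], where ascent leads to stationary points that need not be optimal. Won, Zhou and Lange [8] certify global optimality for related trace problems once a stationary point is known. In general, quadratic problems with orthogonality constraints are NP-hard [9], and Chen and Xia [10] recently proved this for a single trace term with a rank-one linear perturbation.

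These results do not locate the weight at which AA CCA ceases to be well posed. For eight neighbors, a contraction argument with the perturbation bound for polar factors [11] reaches $\beta<\sigma/32$. Beyond that value the update need not be a contraction (Section 3.2).

We prove that the threshold is $\sigma/24$. Below it, the unmodified algorithm of [2] finds the global maximizer from every start, and we give its exact worst-case asymptotic rate. Above it, both uniqueness and tractability fail in the worst case. We also show that Proposition 2 of [2] needs a correction, and we strengthen its corrected form.

The main new tool is an inequality for averages of orthogonal matrices (Lemma 1). It implies that every fixed point is attracting, and a continuation argument then shows that there is only one. Its proof uses the Perron–Frobenius comparison principle for positive maps [12] and a trace inequality of Araki–Yamagami type [13]. The threshold resembles the saturation field of a spin system in a uniform magnetic field [14], and writing a lattice interaction as a sum of squares is a familiar device in that subject. Here the role of the field is played by an arbitrary matrix, so the solution has no explicit form.

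Section 2 recalls the model and states the results. Section 3 gives examples and Section 4 concludes. The longer proofs are in the appendix.

## 2 Alignment-Agnostic Canonical Correlation Analysis

A prime denotes transposition and $\langle X,Y\rangle=\operatorname{tr}(X'Y)$. We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the Frobenius, spectral, nuclear and entrywise $L_1$ norms. The symmetric and skew-symmetric parts of a matrix are denoted by sym and skew, and $O(d)$ is the orthogonal group.

### 2.1 The model

The columns of $U\in\mathbb R^{d\times n_u}$ and $V\in\mathbb R^{d\times n_v}$ are the samples of the two views. Let $D$ be the affinity matrix and $W_u^c,W_v^c$ the adjacency matrices of context type $c$. We assume that $C_{rr}\succeq UU'$ and $C_{tt}\succeq VV'$ are positive definite. Equality gives the setting of [2], and a ridge term is also allowed. AA CCA maximizes

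$$\operatorname{tr}(U'P_rP_t'VD)+\beta\sum_c\operatorname{tr}\big(U'P_rP_t'VW_v^cV'P_tP_r'UW_u^{c\prime}\big) \tag{1}$$

subject to $P_r'C_{rr}P_r=P_t'C_{tt}P_t=I_d$. As in [2], the transformations are square, which forces the views to have the same dimension.

One step of the algorithm forms

$$K_{tr}=VDU'+\beta\sum_c\big(VW_v^cV'P_tP_r'UW_u^{c\prime}U'+VW_v^{c\prime}V'P_tP_r'UW_u^cU'\big).$$

It then replaces $(P_r,P_t)$ by a feasible solution of

$$K_{tr}'C_{tt}^{-1}K_{tr}P_r=C_{rr}P_r\Gamma^2,\qquad P_t=C_{tt}^{-1}K_{tr}P_r\Gamma^{-1}, \tag{2}$$

where the diagonal matrix $\Gamma$ holds the canonical values. Both (1) and $K_{tr}$ depend only on $P_tP_r'$, so uniqueness refers to this product.

Put $\hat U=C_{rr}^{-1/2}U$ and $\hat V=C_{tt}^{-1/2}V$, which have spectral norm at most one. Define

$$A=\hat VD\hat U',\qquad E_c=\hat VW_v^c\hat V',\qquad F_c=\hat UW_u^c\hat U',\qquad \sigma=\sigma_{\min}(A),$$

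$$\mathcal TX=\sum_c(E_cXF_c'+E_c'XF_c),\qquad K(X)=A+\beta\mathcal TX.$$

The operator $\mathcal T$ is self-adjoint.

**Proposition 1.** In the variable $X=C_{tt}^{1/2}P_tP_r'C_{rr}^{1/2}$, problem (1) is the maximization of

$$f(X)=\langle A,X\rangle+\tfrac\beta2\langle X,\mathcal TX\rangle$$

over $O(d)$. If $K(X)$ is invertible, one step of the algorithm maps $X$ to the orthogonal polar factor $\Phi(X)$ of $K(X)$.

*Proof.* The constraints say that $R=C_{rr}^{1/2}P_r$ and $C_{tt}^{1/2}P_t$ are orthogonal. Substitution gives $f$ and $K_{tr}=C_{tt}^{1/2}KC_{rr}^{1/2}$, with $K=K(X)$. Equation (2) becomes $K'KR=R\Gamma^2$ and $C_{tt}^{1/2}P_t=KR\Gamma^{-1}$. The new iterate is therefore $KR\Gamma^{-1}R'=K(K'K)^{-1/2}$. ∎

We write $X_{\tau+1}=\Phi(X_\tau)$. Since $K_{tr}$ is affine in $X$, convergence rates for $X_\tau$ also hold for $K_{tr}^{(\tau)}$.

We use two elementary facts. If $K=Q\Lambda$ is a polar decomposition and $Y\in O(d)$, then (compare [15])

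$$\langle K,Q-Y\rangle=\tfrac12\operatorname{tr}\big((Q-Y)\Lambda(Q-Y)'\big)\ge\tfrac12\sigma_{\min}(K)\|Q-Y\|^2. \tag{3}$$

Moreover,

$$f(Y)-f(X)=\langle K(X),Y-X\rangle+\tfrac\beta2\langle Y-X,\mathcal T(Y-X)\rangle. \tag{4}$$

### 2.2 The earlier guarantee

Let $\tilde E_c=VW_v^cV'C_{tt}^{-1}$ and $\tilde F_c=UW_u^cU'C_{rr}^{-1}$. Define $\tilde G_c$ and $\tilde H_c$ likewise, with transposed adjacency matrices. Proposition 2 of [2] asserts uniqueness, and convergence with factor $\beta\mu/\gamma_{\min}$, whenever this factor is below one. Here $\gamma_{\min}$ is a lower bound on the canonical values, $\mathbf 1$ is the all-ones matrix, and

$$\mu=\sum_c\big(\|\tilde E_c\mathbf 1\tilde F_c'\|_1+\|\tilde G_c\mathbf 1\tilde H_c'\|_1\big).$$

Cancellations in $\mu$ make this statement false as printed (Section 3.1). The sum that arises in its proof is

$$\mu_{\rm abs}=\sum_c\big(\|\tilde E_c\|_1\|\tilde F_c\|_1+\|\tilde G_c\|_1\|\tilde H_c\|_1\big).$$

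That proof also treats $\Gamma$ as a scalar. Standard tools repair both points and give more.

**Proposition 2.** Let $\rho=\max_{\|Y\|=1}\|\mathcal TY\|$. Then $\rho\le\mu_{\rm abs}$. If $\sigma_{\min}(K(X_\tau))\ge\gamma>\beta\rho$ along one orbit, then $f$ has a unique global maximizer $X_*$, and

$$\|X_\tau-X_*\|\le(\beta\rho/\gamma)^\tau\|X_0-X_*\|.$$

No other fixed point $X$ satisfies $\sigma_{\min}(K(X))>\beta\rho$.

*Proof.* The matrix $E_c'E_c$ is similar to $\tilde G_c\tilde E_c$, so $\|E_c\|_2^2\le\|\tilde G_c\|_1\|\tilde E_c\|_1$. The analogous bound holds for $F_c$. The arithmetic–geometric mean inequality gives $\rho\le2\sum_c\|E_c\|_2\|F_c\|_2\le\mu_{\rm abs}$.

Take $X,Y$ in the closed set where $\sigma_{\min}(K(\cdot))\ge\gamma$. Adding two instances of (3) recovers the bound of [11] in the form

$$\gamma\|\Phi(X)-\Phi(Y)\|\le\|K(X)-K(Y)\|\le\beta\rho\|X-Y\|.$$

Hence the orbit converges at the stated rate to a fixed point in that set. By (3) and (4), any fixed point with $\sigma_{\min}(K(X))>\beta\rho$ is the unique global maximizer. ∎

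### 2.3 Main result

In a *grid context*, the samples of each view occupy distinct sites of $\mathbb Z^2$. The two sets of sites are arbitrary. The types are the four or eight nearest displacements $c$, and $W^c_{ik}=1$ if site $k$ equals site $i$ plus $c$, with zero entries otherwise. The change detection experiments of [2] use eight neighbors.

We attach two constants to a context.

| Context | $\omega$ | $\theta$ |
|---|---|---|
| eight-neighbor grid | 16 | 24 |
| four-neighbor grid | 8 | 16 |
| arbitrary | any positive number $\ge2\sum_c\lVert E_c\rVert_2\lVert F_c\rVert_2$ | $2\omega$ |

The sum in the last row is at most $2\sum_c\|W_u^c\|_2\|W_v^c\|_2$, which does not involve the features.

**Proposition 3 (main result).** Suppose $0<\beta<\sigma/\theta$. Put

$$\eta=\sigma-\beta\theta,\qquad r=\frac{\beta\omega}{\eta},\qquad L=\frac{r}{1+r}.$$

(a) The map $\Phi$ is defined on all of $O(d)$ and has exactly one fixed point $X_*$. This point is the unique global maximizer of $f$.

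(b) From every $X_0\in O(d)$, the values $f(X_\tau)$ are nondecreasing and

$$\limsup_{\tau\to\infty}\|X_\tau-X_*\|^{1/\tau}\le L.$$

(c) From every $X_0\in O(d)$ and for all $\tau\ge1$,

$$f(X_*)-f(X_\tau)\le6\beta\omega d\,\Big(1+\frac1{4r^2}\Big)^{-(\tau-1-48dr^3)}.$$

*Proof.* See Appendices A and B. ∎

For eight neighbors, the condition is $\beta<\sigma/24$ and the rate is $L=16\beta/(\sigma-8\beta)$. Nothing is assumed about the iterates.

### 2.4 Optimality

**Proposition 4.** Consider either grid context and fix $\varepsilon>0$.

(a) For every sufficiently large even $d$, there is an instance with $\beta\le(1+\varepsilon)\sigma/\theta$ that has exactly $2^{d/2}$ global maximizers, all of them fixed points of $\Phi$.

(b) For rational instances with $\beta\le(1+\varepsilon)\sigma/\theta$, it is NP-hard to decide whether the maximum of (1) exceeds a given rational number.

(c) For every $\sigma>0$ and $0<\beta<\sigma/\theta$, there are instances with $d=2$ whose convergence factor is arbitrarily close to $L$.

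*Proof.* See Appendix C. ∎

The four-neighbor grid also belongs to the last row of the table. The factor 2 in that row is therefore optimal over the class of all contexts.

## 3 Examples

### 3.1 A toy counterexample

Take six samples and one context type. In both views, let $W$ link samples 1 and 2, link samples 3 and 4, and have no other edges. Put

$$a=\tfrac12(1,1,-1,-1,0,0),\quad b=\tfrac12(1,-1,1,-1,0,0),\quad e=\tfrac1{\sqrt2}(0,0,0,0,1,-1).$$

Choose $O\in O(3)$ with last column $(1,1,1)'/\sqrt3$. Let $O'V$ have rows $a,b,e$, let $O'U$ have rows $b,a,e$, and set $D=V'U$ and $\beta=1/3$. Then $C_{rr}=C_{tt}=A=I$ and

$$E=-F=O\operatorname{diag}(1,-1,0)O'.$$

Hence $\mu=0$, while $K(X)=I-\frac23EXE$ has smallest singular value at least $1/3$ for every $X\in O(3)$. A slight change of $O$ makes $\mu$ positive and arbitrarily small, so the printed hypothesis of [2] holds.

Let $R_\phi$ be the planar rotation by $\phi$, with $\cos\phi=3/4$. Since $I-\frac23R_{\mp\phi}=\frac23R_{\pm\phi}$, the two matrices $O(R_{\pm\phi}\oplus1)O'$ are fixed points, as is $I$. Uniqueness fails.

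### 3.2 Image grids

Take a rectangular grid containing $2d$ squares of even side $m$, separated by empty columns. Feature $i$ equals $p$ on square $2i-1$, equals $-p$ on square $2i$, and vanishes elsewhere. We call it *flat* if $p=1$ and *oscillating* if $p=\chi$. Here $\chi(z)=(-1)^{z_1}$ for eight neighbors and $\chi(z)=(-1)^{z_1+z_2}$ for four.

These features are centered, and we take $C_{rr}=UU'=2m^2I$ and $C_{tt}=VV'=2m^2I$. Put $\kappa_c=(1-|c_1|/m)(1-|c_2|/m)$. The matrices $E_c$ and $F_c$ are diagonal, with entry $\kappa_c$ for a flat feature and $\chi(c)\kappa_c$ for an oscillating one.

Thus $\mathcal T$ multiplies $X_{ij}$ by $t_+$ when feature $i$ of $V$ and feature $j$ of $U$ are of the same kind, and by $t_-$ otherwise. As $m\to\infty$,

$$t_+=2\sum_c\kappa_c^2\to\omega,\qquad t_-=2\sum_c\chi(c)\kappa_c^2\to-8=\omega-\theta. \tag{5}$$

Any matrix $A$ is realized by $D=V'AU/(2m^2)$.

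Now take eight neighbors, only flat features, $d\ge2$ and $A=\sigma I$. Then $\mu=\mu_{\rm abs}=d^2t_+$ and $\gamma_{\min}\le\sigma+\beta t_+$. The condition of [2] therefore requires $\beta<\sigma/((d^2-1)t_+)$. For large $m$ and the dimension $d=4096$ used there, our range is more than $10^7$ times larger.

In the same example, the derivative of $\Phi$ at $-I$ has norm $\beta t_+/(\sigma-\beta t_+)$. This exceeds one when $\sigma/32<\beta<\sigma/24$ and $m$ is large. Proposition 3 thus covers updates that are not contractions in the Frobenius norm.

### 3.3 Discussion

**Cost.** Checking the hypothesis takes one singular value computation before the algorithm starts. If $\beta\le(1-\varepsilon)\sigma/\theta$, then $r\le1/\varepsilon$. By Proposition 3(c), an objective error of $\delta\sigma d$ is then reached in $O(d\varepsilon^{-3}+\varepsilon^{-2}\log(1/\delta))$ steps. Replacing $1-\varepsilon$ by $1+\varepsilon$ makes the problem NP-hard.

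**Scope.** The thresholds are exact in the worst case over features and affinities. A particular instance may tolerate a larger weight. If $A$ is singular, only Proposition 2 applies.

## 4 Conclusion

For both grid contexts, a single explicit weight separates global linear convergence of AA CCA from nonuniqueness and NP-hardness. It depends on the data only through $\sigma$. We leave open the exact thresholds for larger neighborhoods and for the variant that keeps only the leading canonical directions.

## Appendix A (an averaging inequality)

Call a triple of square matrices $(X,H,N)$ *admissible* if $X$ is orthogonal, $X'H$ is skew-symmetric, and $\operatorname{sym}(X'N)=H'H$. In that case

$$\|H\|^2=\langle N,X\rangle\le\|N\|_*. \tag{6}$$

Admissibility is preserved when all three matrices are multiplied by the same orthogonal matrix on the left or on the right.

**Lemma 1.** Let $(X_a,H_a,N_a)$ be finitely many admissible triples. Let a bar denote the average with positive weights $p_a$ of sum one. Then

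$$\|\bar H\|^2-\langle\bar N,\bar X\rangle\le\sum_ap_a\|N_a\|_*.$$

*Proof.* We may assume $\|\bar X\|_2<1$. Otherwise, add the triples $(\pm I,0,0)$ with equal small weights and pass to the limit.

*Step 1: eliminating $N$.* Write $Z_a=X_a'\bar X=\Sigma_a+B_a$, with $\Sigma_a$ symmetric and $B_a$ skew-symmetric. Put

$$C_a=(I+B_a^2)^{1/2},\qquad \Lambda_a=C_a+\Sigma_a.$$

Then $0\prec C_a\preceq I$, and

$$\operatorname{sym}\big(\Lambda_a(C_a-\Sigma_a)\big)=C_a^2-\Sigma_a^2=I-\tfrac12(Z_a'Z_a+Z_aZ_a')\succ0. \tag{7}$$

For a unit eigenvector $v$ of $\Lambda_a$ with eigenvalue $\lambda$, this gives $\lambda(2v'C_av-\lambda)>0$. Hence $\Lambda_a\succ0$.

Since $C_a$ commutes with $B_a$, the matrix $C_a-B_a$ is orthogonal. Therefore

$$\|N_a\|_*+\langle N_a,\bar X\rangle\ge\langle X_a'N_a,\,C_a-B_a+Z_a\rangle=\operatorname{tr}(\Lambda_aH_a'H_a).$$

It remains to prove

$$\|\bar H\|^2\le\sum_ap_a\operatorname{tr}(\Lambda_aH_a'H_a). \tag{8}$$

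*Step 2: a comparison of positive maps.* Consider tuples $S=(S_a)$ of symmetric matrices, with inner product $\sum_ap_a\langle S_a,T_a\rangle$ and the componentwise semidefinite order. Define

$$(\mathcal JS)_a=\operatorname{sym}(\Lambda_aS_a),\qquad(\mathcal GS)_a=\tfrac12\big(\bar S+X_a'\,\overline{XSX'}\,X_a\big).$$

Both maps are self-adjoint, and $\mathcal J$ is positive definite. The map $\mathcal G$ preserves the order. So does $\mathcal J^{-1}$, because

$$(\mathcal J^{-1}S)_a=2\int_0^\infty e^{-s\Lambda_a}S_ae^{-s\Lambda_a}\,ds.$$

Let $R_a=I-\Sigma_a\succ0$. We have $\bar\Sigma=\bar X'\bar X=Z_a'Z_a$ and $\overline{X\Sigma X'}=\bar X\bar X'=X_aZ_aZ_a'X_a'$. Hence $(\mathcal GR)_a$ is the matrix in (7), and

$$(\mathcal J^{-1}\mathcal GR)_a=C_a-\Sigma_a\preceq R_a.$$

Every tuple lies between $-kR$ and $kR$ for some $k>0$, and $\mathcal J^{-1}\mathcal G$ maps this bounded order interval into itself. Its eigenvalues therefore have modulus at most one. They are also the eigenvalues of the self-adjoint map $\mathcal J^{-1/2}\mathcal G\mathcal J^{-1/2}$. So the quadratic form of $\mathcal G$ is at most that of $\mathcal J$:

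$$\tfrac12\big(\|\bar S\|^2+\|\overline{XSX'}\|^2\big)\le\sum_ap_a\operatorname{tr}(\Lambda_aS_a^2). \tag{9}$$

*Step 3: returning to $H$.* Take $S_a=(H_a'H_a)^{1/2}$. Since $X_a'H_a$ is skew-symmetric, $X_aS_aX_a'=(H_aH_a')^{1/2}$. The singular value decomposition of $H_a$ then shows that

$$\begin{pmatrix}X_aS_aX_a'&\pm H_a\\ \pm H_a'&S_a\end{pmatrix}\succeq0.$$

Average over $a$ for each sign. The two averages are positive semidefinite, so their inner product is nonnegative. This says that $\|\bar H\|^2$ is at most the left side of (9), which proves (8). ∎

**Lemma 2.** For each row of the table in Section 2.3:

1. $\|\mathcal TY\|\le\omega\|Y\|$ and $\|\mathcal TY\|_2\le\omega\|Y\|_2$ for all $Y$.
2. $\langle Y,\mathcal TY\rangle\ge-(\theta-\omega)\|Y\|^2$ for all $Y$.
3. $\langle H,\mathcal TH\rangle-\langle N,\mathcal TX\rangle\le\theta\|N\|_*$ for every admissible triple.

*Proof.* Item 1 follows from the triangle inequality, since grid adjacency matrices have spectral norm at most one. When $\theta=2\omega$, items 2 and 3 follow from item 1 and (6). It remains to treat eight neighbors.

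Embed the sites in a discrete torus large enough that no new adjacencies arise, and pad $\hat U,\hat V$ with zero columns. Then $E_c=\hat V\Pi_c\hat V'$ and $F_c=\hat U\Pi_c\hat U'$, where $\Pi_c$ is the permutation matrix of the translation by $c$.

We may assume $\hat U\hat U'=\hat V\hat V'=I$. If necessary, place the columns of $(I-\hat U\hat U')^{1/2}$ at $d$ unused sites adjacent neither to a sample nor to each other, and do the same for $\hat V$. This leaves $E_c$ and $F_c$ unchanged.

The map $\iota Y=\hat V'Y\hat U$ preserves inner products and nuclear norms. With $\mathcal S_cY=\Pi_cY\Pi_c'$, we have $\mathcal T=\iota^*(2\sum_c\mathcal S_c)\iota$. Put $x=\mathcal S_{(1,0)}$ and $y=\mathcal S_{(0,1)}$, and define three averages of translations:

$$\mathcal M_1=\tfrac14(1+x+y+xy),\qquad\mathcal M_2=\tfrac12(1+xy),\qquad\mathcal M_3=\tfrac12(x+y).$$

Expanding gives

$$8+2\sum_c\mathcal S_c=16\,\mathcal M_1^*\mathcal M_1+4\,\mathcal M_2^*\mathcal M_2+4\,\mathcal M_3^*\mathcal M_3. \tag{10}$$

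This proves item 2.

Let $(X,H,N)$ be admissible. Let $O$ map $\ker\hat U$ isometrically onto $\ker\hat V$ and vanish on $(\ker\hat U)^\perp$. Both triples $(\iota X\pm O,\iota H,\iota N)$ are admissible, and so are their translates. Apply Lemma 1 to the translates occurring in $\mathcal M_k$ and average over the two signs:

$$\|\mathcal M_k\iota H\|^2-\langle\mathcal M_k\iota N,\mathcal M_k\iota X\rangle\le\|N\|_*.$$

Sum these inequalities with weights 16, 4 and 4. By (10),

$$\langle H,(\mathcal T+8)H\rangle-\langle N,(\mathcal T+8)X\rangle\le24\|N\|_*.$$

The terms with coefficient 8 cancel by (6), which proves item 3. ∎

## Appendix B (proof of Proposition 3)

For $0\le t\le\beta$, let $\Phi_t(X)$ be the polar factor of $A+t\mathcal TX$. This matrix has smallest singular value at least $\sigma-t\omega>0$, so $\Phi_t(X)$ is smooth in $(t,X)$.

*Step 1: an inequality at every fixed point.* Let $\Phi_t(X)=X$. Then $\Lambda=X'(A+t\mathcal TX)$ is symmetric and $\Lambda\succeq(\sigma-t\omega)I$. On the tangent space $\{H:X'H\text{ is skew-symmetric}\}$, define the inner product $q(H,G)=\operatorname{tr}(\Lambda H'G)$. We claim that

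$$q(H,H)\ge\eta\|H\|^2+t\,|\langle H,\mathcal TH\rangle|. \tag{11}$$

If $\langle H,\mathcal TH\rangle\le0$, this follows from the bound on $\Lambda$ and item 2 of Lemma 2.

For the other sign, put $A_s=X'(A+st\mathcal TX)$ for $0\le s\le1$. Since $A_1$ is symmetric,

$$\|\operatorname{skew}A_s\|_2\le(1-s)t\omega<\sigma-st\omega\le\sigma_{\min}(A_s).$$

Thus $\operatorname{sym}A_s$ is never singular. It is positive definite at $s=1$, hence also at $s=0$. Consequently the integral

$$Y=2\int_0^\infty e^{-sA_0}H'He^{-sA_0'}\,ds\succeq0$$

converges and satisfies $\operatorname{sym}(A_0Y)=H'H$. With $N=AY$, the triple $(X,H,N)$ is admissible, and

$$\langle N,A\rangle=\|AY^{1/2}\|^2\ge\sigma\|AY^{1/2}\|\,\|Y^{1/2}\|\ge\sigma\|N\|_*.$$

Item 3 of Lemma 2 now gives

$$q(H,H)=\langle X'N,\Lambda\rangle=\langle N,A\rangle+t\langle N,\mathcal TX\rangle\ge(\sigma-t\theta)\|N\|_*+t\langle H,\mathcal TH\rangle.$$

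Together with (6), this proves (11).

*Step 2: uniqueness.* Differentiate a polar decomposition $K=Q\Lambda$ at $Q=X$ and pair it with a tangent vector $H$. Since $\langle H,X\dot\Lambda\rangle=0$, we get

$$q(H,\dot Q)=\langle H,\dot K\rangle. \tag{12}$$

The derivative of $\Phi_t$ at a fixed point therefore satisfies $q(H,\mathrm d\Phi_tG)=t\langle H,\mathcal TG\rangle$, so it is self-adjoint for $q$. By (11) and $|\langle H,\mathcal TH\rangle|\le\omega\|H\|^2$, its spectral radius is at most $t\omega/(t\omega+\eta)\le L<1$.

By the implicit function theorem, every fixed point is isolated and continues uniquely to nearby values of $t$. By compactness of $O(d)$, there are finitely many, and their continuations account for all fixed points at nearby $t$. Their number is thus constant on $[0,\beta]$. It equals one at $t=0$, where $\Phi_0$ is constant. Let $X_*$ be the unique fixed point for $t=\beta$.

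*Step 3: optimality and convergence.* By (3), (4) and item 2 of Lemma 2,

$$f(\Phi(X))-f(X)\ge\tfrac\eta2\|\Phi(X)-X\|^2. \tag{13}$$

So every global maximizer is a fixed point, which proves (a).

Also by (13), the steps of every orbit tend to zero. All its limit points are fixed points, so $X_\tau\to X_*$. In a chart at $X_*$ equipped with the norm of $q$, the derivative of $\Phi$ has norm at most $L$. Each step therefore multiplies the error by at most $L+o(1)$, which proves (b).

*Step 4: the finite-time bound.* Put $h_\tau=f(X_*)-f(X_\tau)$. We have $\langle K(X_0),X_*-X_1\rangle\le0$, and $O(d)$ has diameter $2\sqrt d$. Hence (4) gives $h_1\le4\beta\omega d+2\beta\omega d=6\beta\omega d$.

Call step $\tau\ge1$ *long* if $\|X_{\tau+1}-X_\tau\|>1/(2r)$. By (13), each long step gains at least $\eta/(8r^2)$, so there are at most $48dr^3$ of them.

For any other step, $R=\beta\mathcal T(X_{\tau+1}-X_\tau)$ satisfies $\|R\|\le\eta/2$. For $0\le s\le1$, Steps 1–3 apply with $A-sR$ in place of $A$, with margin at least $\eta/2$. They give a smooth path of global maximizers $X(s)$. Here $X(0)=X_*$, and $X(1)=X_{\tau+1}$ because $A-R+\beta\mathcal TX_{\tau+1}=K(X_\tau)$.

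By (12), $q(\dot X,\dot X)=\langle\dot X,\beta\mathcal T\dot X-R\rangle$. So (11) gives $\|\dot X\|\le2\|R\|/\eta$. Since $X_{\tau+1}$ maximizes $f-\langle R,\cdot\rangle$,

$$h_{\tau+1}\le\langle R,X_*-X_{\tau+1}\rangle\le\frac{2\|R\|^2}{\eta}\le2\eta r^2\|X_{\tau+1}-X_\tau\|^2\le4r^2(h_\tau-h_{\tau+1}).$$

Every step that is not long thus divides $h_\tau$ by at least $1+1/(4r^2)$, and no step increases it. This proves (c). ∎

## Appendix C (proof of Proposition 4)

Use the construction of Section 3.2 with $d=2n$. In $V$, take the first $n$ features flat and the others oscillating. In $U$, reverse the two kinds. Then $\mathcal T$ multiplies the diagonal $n\times n$ blocks by $t_-$ and the off-diagonal blocks by $t_+$.

*Part (c).* Take $n=1$ and $A=\sigma I$. Near $I$, the map $\Phi$ sends $R_\phi$ to $R_\psi$, where

$$\tan\psi=\frac{\beta t_+\sin\phi}{\sigma+\beta t_-\cos\phi}.$$

The convergence factor is $\beta t_+/(\sigma+\beta t_-)$, which tends to $L$ by (5).

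*Setting for (a) and (b).* Put $\beta=1/(t_+-t_-)$. As $m\to\infty$, we have $\beta\theta\to1$ and $\beta\omega\to\omega/\theta\le2/3$. We can therefore fix a rational $\alpha\in(0.9,1)$ and an even $m$, depending only on $\varepsilon$, such that $\beta\theta\le(1+\varepsilon)\alpha$ and $\beta\omega<\alpha^2$.

For large $n$, put $\alpha_i=\alpha+i/n^4$ and $s_i=(1-\alpha_i^2)^{1/2}$. Let $C=\operatorname{diag}(\alpha_i)$ and $S=\operatorname{diag}(s_i)$. With $\delta$ and $G$ to be chosen, write

$$A=\begin{pmatrix}C&\delta G\\0&C\end{pmatrix},\qquad X=\begin{pmatrix}C+\Delta_1&Q\\ *&C+\Delta_2\end{pmatrix}\in O(2n).$$

With $f_0=\beta t_+n+\|C\|^2$, we obtain

$$f(X)=f_0-\tfrac12\|\Delta_1\|^2-\tfrac12\|\Delta_2\|^2+\delta\langle G,Q\rangle. \tag{14}$$

Orthogonality of $X$ gives

$$\begin{aligned}Z_1&:=QQ'-S^2=-(\Delta_1C+C\Delta_1'+\Delta_1\Delta_1'),\\ Z_2&:=Q'Q-S^2=-(C\Delta_2+\Delta_2'C+\Delta_2'\Delta_2).\end{aligned}$$

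The blocks of $X$ have spectral norm at most one, so $\|Z_i\|\le2\|\Delta_i\|$. From $(QQ')Q=Q(Q'Q)$ we get

$$S^2Q-QS^2=QZ_2-Z_1Q. \tag{15}$$

For $x\in\{\pm1\}^n$, put

$$Q_x=\operatorname{diag}(x_is_i),\qquad X^x=\begin{pmatrix}C&Q_x\\-Q_x&C\end{pmatrix}\in O(2n).$$

*Part (a).* Take $\delta=0$, so that $\sigma\ge\alpha$. By (14), the maximizers are the orthogonal matrices with $\Delta_1=\Delta_2=0$. The $s_i$ are distinct, so (15) forces $Q$ to be diagonal. Orthogonality then gives $X=X^x$ for some $x$.

At a maximizer, $X^{x\prime}K(X^x)$ is symmetric by first-order optimality. It is bounded below by $(\alpha^2-\beta\omega)I\succ0$, because $\operatorname{sym}(X^{x\prime}A)=C^2\oplus C^2$. Hence all $2^n$ maximizers are fixed points.

*Part (b).* We reduce from unweighted Max-Cut, which is NP-hard [16]. As in [10], signs are encoded by small orthogonal blocks.

Given a graph on $n$ vertices, let $\Xi$ be the skew-symmetric matrix whose entry $(i,j)$, for $i<j$, is 1 on edges and 0 otherwise. Set $G=S^2\Xi-\Xi S^2$, which is rational with zero diagonal, and let $0<\delta<1$. Below, $O^*(\cdot)$ hides factors bounded by a fixed polynomial in $n$, independent of $\delta$ and of the graph. By (15),

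$$\langle G,Q\rangle=\langle\Xi,QZ_2-Z_1Q\rangle=O^*(\|\Delta_1\|+\|\Delta_2\|). \tag{16}$$

A maximizer has value at least $f(X^x)=f_0$. By (14) and (16), it satisfies $\Delta_1,\Delta_2=O^*(\delta)$. Since $|s_i^2-s_j^2|\ge n^{-4}$ for $i\ne j$, (15) shows that the off-diagonal entries of $Q$ are $O^*(\delta)$. The diagonal of $QQ'=S^2+Z_1$ then gives $Q=Q_x+O^*(\delta)$ for some $x$.

Let $Y_x$ be the symmetric matrix with entries $\Xi_{ij}(x_js_j-x_is_i)$. Since $Z_1$ and $Z_2$ are symmetric,

$$\langle\Xi,Q_xZ_2-Z_1Q_x\rangle=-\tfrac12\langle Y_x,Z_1+Z_2\rangle.$$

Whenever $\Delta_1$, $\Delta_2$ and $Q-Q_x$ are $O^*(\delta)$, substitution in (14) therefore yields

$$f(X)=f_0+\delta^2\|Y_xC\|^2-\tfrac12\|\Delta_1-\delta Y_xC\|^2-\tfrac12\|\Delta_2-\delta CY_x\|^2+O^*(\delta^3). \tag{17}$$

For each $x$, the two negative terms can be made $O^*(\delta^4)$. Indeed, any matrix with zero diagonal can be written as $\Omega C+C\Psi$ with $\Omega,\Psi$ skew-symmetric. This amounts to one $2\times2$ system of determinant $\pm(\alpha_i^2-\alpha_j^2)$ for each pair $i<j$. So we may write $Y_xC=\Omega_1C+C\Psi_1$ and $CY_x=\Omega_2C+C\Psi_2$, with all four matrices $O^*(1)$, and take

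$$X=(e^{\delta\Omega_1}\oplus e^{\delta\Omega_2})\,X^x\,(e^{\delta\Psi_1}\oplus e^{\delta\Psi_2}).$$

It follows from (17) that

$$\max f=f_0+\delta^2\max_x\|Y_xC\|^2+O^*(\delta^3).$$

Finally, if $\operatorname{cut}(x)$ counts the edges with $x_i\ne x_j$, then

$$\|Y_xC\|^2=\sum_{\text{edges }ij}(x_is_i-x_js_j)^2(\alpha_i^2+\alpha_j^2)=8\alpha^2(1-\alpha^2)\operatorname{cut}(x)+O(1/n).$$

Choose $\delta=n^{-k}$ with $k$ a sufficiently large constant. Then $\sigma\ge\alpha+n^{-4}-\delta\|G\|_2\ge\alpha$, so $\beta\le(1+\varepsilon)\sigma/\theta$. The data $U,V,D,\beta$ are rational and computable in polynomial time, and

$$\frac{\max f-f_0}{8\alpha^2(1-\alpha^2)\delta^2}=\max_x\operatorname{cut}(x)+O(1/n).$$

For large $n$, this quotient exceeds $j-\frac12$ exactly when the graph has a cut of size at least $j$. ∎
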